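\documentclass[aps,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Az}{A^{(0)}}

\begin{document}

\title{Dropout Trains Arbitrarily Deep ReLU Networks in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dropout deletes random parts of a neural network during training, and two lines of work suggest that this obstructs deep learning. Percolation theory shows that training stalls when the network is too narrow for a path to survive. Mean-field theory predicts a bound on the trainable depth at every width, because correlations between inputs are forgotten exponentially fast.

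We prove that ReLU networks obey no such bound. Fix any dropout probability, and apply dropout or dropconnect throughout a network without biases. Start from the critical Gaussian initialisation with a zero output layer. After a data-independent affine change of the labels, plain stochastic gradient descent approaches the Bayes risk with a width and a number of steps that are polynomial in the depth. The network forgets the direction of its activations but not their length, and training writes the prediction into this length. We also show that training from this initialisation stalls once the depth slightly exceeds the width, long before percolation fails. The trainable depth thus lies between two powers of the width.
\end{abstract}

\maketitle

\section{Introduction}

Much of the progress in machine learning has come from making neural networks (NNs) deeper. Each increase in depth raises the question whether the usual training methods still work. This paper asks that question for \emph{dropout}~\cite{Hinton}, the regularisation method in which every step of stochastic gradient descent (SGD) acts on a randomly thinned copy of the network.

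There are two reasons to expect trouble. The first is connectivity. Devlin and Sanders~\cite{DS} viewed the thinning of a network of width $W$ and depth $L$ as a percolation process. They proved that a NN without biases hardly moves during training if the thinned network rarely contains a path from input to output. This obstruction disappears once $W\gg\log L$, but they stress that its absence does not guarantee success. That leaves the converse question: \emph{does dropout train a deep network that is wide enough, and how wide is wide enough?}

The second reason suggests that no width is enough. In the mean-field theory of Schoenholz et al.~\cite{Schoenholz}, any amount of dropout drives the correlation between two signals exponentially fast to a value that does not depend on the inputs. Pretorius et al.~\cite{Pretorius} carried out this analysis for the rectified linear unit (ReLU), and concluded that such noise ``directly limits the trainable depth of critically initialised ReLU networks.'' The predicted limit depends on the dropout probability and not on the width.

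We show that the correlations do collapse, and that the network can be trained regardless. In more detail:
\begin{itemize}
\item Section~\ref{sec:prelim} sets up the model, which covers both original dropout and dropconnect.
\item Section~\ref{sec:signal} identifies what crosses a deep dropout network. This is a single number, the length of the activation vector (Proposition~\ref{prop:length}).
\item Section~\ref{sec:training} proves that dropout SGD finds and uses this channel. It learns in polynomial time at polynomial width (Theorem~\ref{thm:main} and Corollary~\ref{cor:bayes}), whereas the same run on the linearised network learns nothing (Proposition~\ref{prop:frozen}). Polynomial width is also necessary for this initialisation (Theorem~\ref{thm:narrow}).
\end{itemize}
All proofs are deferred to Appendices~\ref{app:a} and~\ref{app:b}.

These results concern orders of growth. The degree of our polynomials is large and has not been optimised, the output is a scalar, and the labels are shifted and rescaled before training. We therefore do not contradict the experiments of~\cite{Schoenholz,Pretorius}. What we prove is that the loss of correlations does not make these networks untrainable.

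\subsection{Previews of the results}

Take a ReLU network with $L$ hidden layers and no skip connections or normalisation. At each step, delete every hidden neuron with probability $p=1/2$, say. Replace each label $y\in[-1,1]$ by $\gamma^2+\gamma^5y$, where $\gamma$ is a fixed negative power of $L$, and train all weights with step size $1/L$. Theorem~\ref{thm:main} says that width $L^{O(1)}$ and $L^{O(1)}$ steps bring the mean squared error, in the original units of $y$, within $O(1/L)$ of the best in an explicit universal class of functions. The constants depend neither on the input dimension nor on the data distribution.

Training proceeds in two stages. First the output layer fits the constant $\gamma^2$, and in doing so it becomes a meter for the length of the last hidden layer. From then on, a change of length in the \emph{first} hidden layer reaches the output undamped, and the gradient can exploit this.

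In the other direction, Theorem~\ref{thm:narrow} says that the weights stay essentially fixed for $e^{cL/W}$ steps if $W\le cL/\log L$. At $W=\sqrt L$, for instance, a crossing path is present with overwhelming probability, and yet nothing happens for $e^{c\sqrt L}$ steps.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector, a matrix or a tuple of these, $\|\cdot\|_4$ for the $\ell^4$ norm, and $\odot$ for the entrywise product. The dropout probability $p\in(0,1)$ is fixed, and $q:=1-p$. Constants $c,C>0$, and those in $O(\cdot)$, depend only on $p$ and may change from line to line.

\subsection{Deep learning}

\begin{definition}[ReLU network without biases]
Let $\sigma(z):=\max(z,0)$, applied entrywise. For $A_1\in\RR^{W\times d}$, $A_2,\dots,A_L\in\RR^{W\times W}$ and $a\in\RR^W$, put $A:=(A_1,\dots,A_L)$, $w:=(A,a)$, and
\[
F(x,w):=\ip{a}{\sigma(A_L\cdots\sigma(A_1x)\cdots)}.
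\]
\end{definition}

The data $(X,Y)$ have an arbitrary law $\mu$ with $\|X\|=1$ and $|Y|\le1$. This includes the empirical law of a training set.

\begin{assumption}[Critical initialisation]\label{ass:init}
The initial weights are $w_0=(\Az,0)$, where the entries of $\Az$ are independent $N(0,\nu^2)$ variables with $\nu^2:=2/(qW)$.
\end{assumption}

This is the variance of He et al.~\cite{He}, corrected for dropout as in~\cite{Pretorius}. It is written here for filters that are not rescaled by $1/q$.

\subsection{Dropout}

\begin{definition}[Filters]
A filter $f=(M_1,\dots,M_L,m)$ is a random $\{0,1\}$-valued array of the same shape as $w$.
\begin{enumerate}
\item[(i)] In \emph{dropconnect}~\cite{Wan}, the entries are independent and equal $1$ with probability $q$.
\item[(ii)] In \emph{original dropout}, the rows of $M_1,\dots,M_L$ are independent. Each is all ones with probability $q$ and all zeros otherwise. The vector $m$ is all ones.
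\end{enumerate}
\end{definition}

Every result below holds for both types. We write $M_{\ell j}$ for row $j$ of $M_\ell$. A \emph{pass} is an input $x$ together with a filter. It defines $h_0:=x$ and
\[
B_\ell:=M_\ell\odot A_\ell,\qquad z_\ell:=B_\ell h_{\ell-1},\qquad h_\ell:=\sigma(z_\ell),\qquad \Phi(A):=m\odot h_L,
\]
so that $F(x,f\odot w)=\ip{a}{\Phi(A)}$. Let $D_\ell$ be the diagonal matrix with entries $\mathbf 1\{z_{\ell j}>0\}$. Gradients are those computed by backpropagation with $\sigma'(0)=0$:
\begin{equation}\label{eq:backprop}
\nabla_{A_\ell}\ip{a}{\Phi(A)}=M_\ell\odot(D_\ell b_\ell h_{\ell-1}^\top),\qquad b_L:=m\odot a,\qquad b_{\ell-1}:=B_\ell^\top D_\ell b_\ell .
\end{equation}
In original dropout a deleted neuron has zero entries in $h_\ell$ and $D_\ell$. Filtering its outgoing weights as well, as in~\cite{DS}, would change neither the output nor the gradient.

\begin{definition}[Dropout SGD]
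Let $(X_t,Y_t)\sim\mu$ and filters $f_t$, $t\ge0$, be independent of each other and of $w_0$. Write $\Phi_t$ for the map $\Phi$ of the pass $(X_t,f_t)$, and $F_t(w):=\ip{a}{\Phi_t(A)}$. Given step sizes $\alpha_t$ and a label code $\tau:[-1,1]\to\RR$, the iterates $w_t=(A^{(t)},a_t)$ satisfy
\[
w_{t+1}=w_t-\alpha_tr_t\nabla F_t(w_t),\qquad r_t:=F_t(w_t)-\tau(Y_t).
\]
\end{definition}

This is the algorithm studied in~\cite{DS}, with the squared loss. Our positive results use the following parameters, in which $K$ is a large integer that is an absolute constant.

\begin{assumption}[Polynomial scaling]\label{ass:scale}
With $\gamma:=L^{-K}$,
\[
W\ge\gamma^{-10},\qquad \alpha_t=\alpha:=1/L,\qquad T:=L^4\gamma^{-4},\qquad \tau(y):=\gamma^2+\gamma^5y .
\]
\end{assumption}

Performance is measured after undoing the code. With $\operatorname{clip}$ the projection onto $[-1,1]$, the \emph{dropout risk} of $w$ is
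\[
\Risk(w):=\E_{X,Y,f}\Bigl[\Bigl(\operatorname{clip}\Bigl(\frac{F(X,f\odot w)-\gamma^2}{\gamma^5}\Bigr)-Y\Bigr)^2\Bigr].
\]

Under Assumption~\ref{ass:scale}, the notation $u\lesssim u'$ means that $u\le CL^ku'$ for an absolute constant $k$ that does not depend on $K$. Only finitely many $k$ occur below, and $K$ is fixed so large that $L^k\gamma^{1/2}\le L^{-4}$ for all of them. We also take $L$ larger than a constant depending on $p$. Since $\Risk\le4$, this costs nothing in the risk bounds.

\subsection{Percolation theory}

Original dropout and dropconnect are site and bond percolation on the layered graph of the network. Let $\theta$ be the probability that some path joins the input to the output. For original dropout $\theta=(1-p^W)^L$, so the threshold lies at $W\asymp\log L$. For dropconnect on a rectangular network it lies at $W\asymp\sqrt{\log L}$. These facts are proved in~\cite{DS}, along with the bound
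\[
\E\|w_T-w_0\|\le M\theta\sum_{t<T}\alpha_t
\]
for networks without biases whose stochastic gradients have expected norm at most $M$. They serve here as a benchmark and are not used in the proofs.

\section{Related literature}

\subsection{Percolation and signal propagation}

Cut-set bounds related to those of~\cite{DS} appear in the approximation theory of dropout networks~\cite{Yao}. That theory~\cite{Manita,Yao} shows that good weights exist, and does not address whether SGD finds them.

The mean-field analysis of dropout was begun in~\cite{Schoenholz} and developed in~\cite{Pretorius,Huang}. Recently, \cite{Sarmiento} derived the critical exponents with which its depth scale diverges as $p\to0$. These analyses describe the network at initialisation. For original dropout, the correlation map in Lemma~\ref{lem:forward} is the one in~\cite{Pretorius}, and preservation of length is the property that defines the initialisation there. Our contribution is to show that this preserved length is enough for learning.

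\subsection{Convergence of dropout}

For networks of any fixed depth, Senen-Cerda and Sanders~\cite{SCS} prove convergence to stationary points, without a bound on the loss there. Guarantees of small loss for ReLU networks are known with one hidden layer~\cite{MA,LK}. Large-scale limits of the dynamics have been identified for two-layer networks~\cite{CMY} and for residual networks~\cite{MC}. In the latter, the small residual branches make the propagated dropout noise vanish. In our setting that noise remains a constant fraction of every layer. We know of no earlier guarantee of small loss for plain nonlinear networks of growing depth with a fixed dropout probability in all layers.

\subsection{Wide networks without dropout}

Several of our tools come from the theory of the neural tangent kernel~\cite{JGH} and of lazy training~\cite{COB}, where rescaling the output is a standard device. The control of perturbations through sparse changes of the activation pattern follows Allen-Zhu, Li and Song~\cite{ALS}. The comparison of SGD with a fixed reference point follows~\cite{CG,JT}, and was applied to dropout in~\cite{MA}. Those arguments need an informative kernel at initialisation, which is exactly what dropout destroys here.

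Yang~\cite{Yang} observed that the independence between forward and backward passes assumed in mean-field theory can fail when the output layer is not centred. The decay of activations in narrow random networks is studied in~\cite{HR,HN}, and the sign coupling in Lemma~\ref{lem:narrow} is adapted from Hanin and Nica~\cite{HN}.

\section{Signal Propagation in Dropout NNs}\label{sec:signal}

Assumptions~\ref{ass:init} and~\ref{ass:scale} are in force in this section. We consider two passes with fixed unit inputs $x$ and $x'$, possibly equal, and with independent filters. Quantities of the second pass carry a prime. An event holds \emph{typically} if it fails with probability at most $CL\gamma^{10}$, taken over $\Az$ and the filters.

\subsection{Only the length crosses the network}

The following functions describe how a small change of $A_1$ changes the length of $h_1$.

\begin{definition}[Target class]
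Let $g\sim N(0,I_d)$, and let $\chi$ be an independent copy of a row of $M_1$. The class $\mathcal H_L$ consists of the functions
\[
\psi_v(x):=\frac2q\,\E\bigl[\sigma(\ip{g}{\chi\odot x})\,\ip{v(g)}{\chi\odot x}\bigr],
\]
where $v:\RR^d\to\RR^d$ is measurable and $\sup_g\|v(g)\|\le L$.
\end{definition}

Note that $|\psi_v|\le L$. For original dropout, constant $v$ give all linear functions with coefficient vector of norm at most $\sqrt{2/\pi}\,L$. If the inputs have the constant coordinate $x_d=1/\sqrt2$, that class also contains every infinitely wide shallow network $\E[u(g)\sigma(\ip gx)]$ with $|u|\le L$.

Given $v$, let $A^\star$ be obtained from $\Az$ by replacing each row $\nu g_j$ of the first matrix by $\nu(g_j+\gamma^3v(g_j))$. Then
\begin{equation}\label{eq:star}
\|A^\star-\Az\|\le CL\gamma^3 .
\end{equation}

\begin{proposition}\label{prop:length}
There is a constant $Q\in(0,1]$, depending only on $p$ and the type of filter, such that for each $\psi_v\in\mathcal H_L$, typically
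\[
\ip{\Phi'(\Az)}{\Phi(A^\star)}=Q\bigl(1+\gamma^3\psi_v(x)\bigr)+O(L\gamma^{9/2}).
\]
\end{proposition}

For $v=0$ this is the mean-field collapse at finite width: the overlap of two passes is the same for all inputs. For general $v$ it says that a message written into the length of the first layer can be read at the last. The gain $Q$ does not decay with $L$, and the features of \emph{any} other pass can serve as the reader.

\subsection{Stability under changes of the weights}

SGD moves every layer, so the channel has to survive perturbations that depend on $\Az$. Put $R:=L^3\gamma^3$ and $G(A):=\ip{\Phi'(\Az)}{\Phi(A)}$.

\begin{proposition}\label{prop:stable}
Typically, the following hold for all $A=\Az+\Delta$ with $\|\Delta\|\le R$ and all $a\in\RR^W$.
\begin{enumerate}
\item[(i)] $\|\Phi(A)\|\le2$ and $\|\Phi(A)-\Phi(\Az)\|\lesssim\|\Delta\|$.
\item[(ii)] $\|\nabla_A\ip{a}{\Phi(A)}\|\lesssim\|a\|$.
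\item[(iii)] $\|\nabla G(A)-\nabla G(\Az)\|\lesssim\gamma^{1/2}$ and $|G(A)-G(\Az)-\ip{\nabla G(\Az)}{\Delta}|\lesssim\gamma^{1/2}\|\Delta\|$.
\end{enumerate}
\end{proposition}

The output layer in (iii) is correlated with all the hidden weights. This is why the estimates of~\cite{ALS,CG}, which use an independent random output layer, cannot simply be quoted.

\section{Training Deep NNs with Dropout}\label{sec:training}

\subsection{Learning at polynomial width}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $p\in(0,1)$. Under Assumptions~\ref{ass:init} and~\ref{ass:scale}, for every depth $L\ge2$, dimension $d$ and data law $\mu$, dropout SGD satisfies
\[
\frac1T\sum_{t<T}\E\,\Risk(w_t)\le\inf_{\psi\in\mathcal H_L}\E\bigl[(\psi(X)-Y)^2\bigr]+\frac CL .
\]
\end{theorem}

Thus width $L^{10K}$ and $L^{4K+4}$ steps suffice, where $K$ does not even depend on $p$. The number of steps does not grow with the width, so the effect persists as $W\to\infty$.

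Networks without biases are commonly given a constant input coordinate. With this convention, the right-hand side tends to the smallest risk that any predictor can have.

\begin{corollary}\label{cor:bayes}
Fix $\mu$ such that $X_d=1/\sqrt2$ almost surely. In the setting of Theorem~\ref{thm:main},
\[
\lim_{L\to\infty}\frac1T\sum_{t<T}\E\,\Risk(w_t)=\E\bigl[(Y-\E[Y\mid X])^2\bigr].
\]
\end{corollary}

Because $a_0=0$, linearising the network at $w_0$ amounts to training only the output layer. For that model the mean-field prediction is correct.

\begin{proposition}\label{prop:frozen}
In the setting of Theorem~\ref{thm:main}, suppose that only $a$ is updated. Then $\E\,\Risk(w_t)\ge\operatorname{Var}(Y)-C/L$ for every $t<T$.
\end{proposition}

\subsection{Breakdown below linear width}

The next result does not use Assumption~\ref{ass:scale}.

\begin{theorem}\label{thm:narrow}
There is a $c>0$, depending only on $p$, for which the following holds. Suppose that Assumption~\ref{ass:init} holds, $L\ge2$, $W\le cL/\log L$, $|\tau|\le1$ and $0\le\alpha_t\le1$. Then, with probability at least $1-e^{-cL/W}$,
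\[
\|w_t-w_0\|\le e^{-cL/W}\quad\text{and}\quad|F_t(w_t)|\le e^{-cL/W}\qquad\text{for all }t\le e^{cL/W}.
\]
\end{theorem}

If $W=o(L/\log L)$, the output therefore stays below every inverse power of $L$ for a superpolynomial number of steps. For this initialisation, the breakdown found in~\cite{DS} thus extends from logarithmic to nearly linear width. The cause is different, however. Paths exist, but the length they carry decays, and this also happens without dropout.

Together, Theorems~\ref{thm:main} and~\ref{thm:narrow} place the depth that can be trained in polynomial time, with a polynomially scaled affine code, between $W^{1/(10K)}$ and $W^{1+o(1)}$.

\subsection{Discussion}

\paragraph{What the mean-field criterion overlooks.}
That criterion follows the correlation between inputs of equal length. At initialisation the length carries no information, but training can put information there. In the backward pass, homogeneity gives $\ip{b_\ell}{h_\ell}=F(x,f\odot w)$ in every layer. So once the output has a nonzero mean, the backpropagated vector has a component along $h_\ell$ that neither decays with depth nor averages out over the filters. Treating the backward weights as independent of the forward weights removes this component.

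\paragraph{The label code is a shift.}
Suppose that $W=\gamma^{-10}$. Scale the inputs by $\sqrt W$, so that individual activations are of order one, and divide the step size by $W$. The same iterates are then obtained by training on the targets $Y+W^{3/10}$. In this normalisation, the code only adds a constant to the labels, which is the same as a fixed output bias.

\paragraph{Prediction uses the filtered network.}
The risk $\Risk$ is that of a single random filter. By Jensen's inequality, averaging the predictions of several filters cannot increase it. We make no claim about the deterministic network obtained by rescaling the weights. Nor do we claim that depth helps: the class $\mathcal H_L$ is realised by the first layer, and the theorem says that the remaining noisy layers do not prevent it from being learned.

\section{Conclusion}

We asked whether dropout can train a deep network that percolates. For critically initialised ReLU networks, a crossing path is not enough, but polynomial width is. Dropout SGD then learns in polynomial time at any fixed dropout probability, although the correlations and the tangent kernel at initialisation have collapsed.

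Three questions remain. The first is the exact exponent of the trainable depth. We expect it to be $1$, since the length fluctuates on the scale $\sqrt{L/W}$, but we have not proved this. The second is whether a network with a trainable output bias creates the shift by itself. The third is whether shifting the labels helps at practical sizes.

\appendix

\section{Auxiliary lemmas}\label{app:a}

Besides the inequalities of Chebyshev and Hoeffding, we use three standard facts~\cite{Vershynin}.
\begin{itemize}
\item \emph{Bernstein's inequality.} An average of $W$ independent copies of a variable $Z$ with $\E e^{|Z|/C}\le2$ deviates from $\E Z$ by more than $\delta\in(0,1]$ with probability at most $2e^{-cW\delta^2}$. This applies when $|Z|$ is at most a product of two variables of bounded sub-Gaussian norm.
\item \emph{Gaussian concentration.} A $1$-Lipschitz function of a Gaussian vector with covariance at most $s^2I$ exceeds its mean by $t$ with probability at most $2e^{-ct^2/s^2}$.
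\item \emph{Nets.} The unit sphere of $\RR^n$ has a $1/4$-net of size at most $9^n$. The norm of a bilinear form is at most twice its maximum over a pair of such nets.
\end{itemize}
Lemmas~\ref{lem:forward}--\ref{lem:backward} are in the setting of Section~\ref{sec:signal}. Put $\zeta:=\gamma^{9/2}$, so that $W\zeta^2\ge1/\gamma$.

\begin{lemma}\label{lem:forward}
Run the first pass at $A^\star$ and the second at $\Az$. Let $\rho_\ell$ be the cosine of the angle between $h_\ell$ and $h'_\ell$. Typically, for all $1\le\ell\le L$:
\begin{enumerate}
\item[(i)] $\|h_\ell\|=1+\gamma^3\psi_v(x)+O(L\zeta)$ and $\|h'_\ell\|=1+O(L\zeta)$.
\item[(ii)] $\|z_\ell\|_4$ and $\|z'_\ell\|_4$ are at most $CW^{-1/4}$. In particular, $\|z_\ell\|,\|z'_\ell\|\le C$.
\item[(iii)] $\rho_L=\rho_*+O(\zeta)$, where $\rho_*\in(0,1]$ depends only on $p$ and the type of filter.
\item[(iv)] If $\ell\ge2$, then for every $j$, each of $M_{\ell j}\odot h_{\ell-1}$ and $M'_{\ell j}\odot h'_{\ell-1}$ has norm at least $c$ unless its filter row is zero. If neither row is zero, their cosine lies in $[0,(1+q)/2]$.
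\end{enumerate}
\end{lemma}

\begin{proof}
Reveal the weights and filters one layer at a time, and suppose that (i) and (ii) hold below layer $\ell$. Conditionally, the pairs $\sqrt W(z_{\ell j},z'_{\ell j})$ are independent and identically distributed (i.i.d.), with bounded sub-Gaussian norms. For $\ell=1$ this uses $\gamma^3\|v\|\le1$. By Bernstein's inequality, $\|h_\ell\|^2$, $\|h'_\ell\|^2$ and $\ip{h_\ell}{h'_\ell}$ lie within $\zeta$ of their conditional means, except with probability $6e^{-c/\gamma}$. Moreover, $W\|z_\ell\|_4^4$ is an average of $W$ i.i.d.\ terms of bounded mean and variance, and likewise for $z'_\ell$. So (ii) fails with probability at most $C/W$. It remains to compute the means. Let $\chi,\chi'$ be independent copies of a row of $M_\ell$.

For $\ell\ge2$, the conditional mean of $\|h_\ell\|^2$ is $\frac12W\nu^2\,\E\|\chi\odot h_{\ell-1}\|^2=\|h_{\ell-1}\|^2$. For $\ell=1$, the inequality $|\sigma(s+t)^2-\sigma(s)^2-2t\sigma(s)|\le t^2$ gives
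\[
\E\|h_1\|^2=1+2\gamma^3\psi_v(x)+O(L^2\gamma^6).
\]
The second pass is the case $v=0$. Summing the errors and taking square roots proves (i).

For $u,u'$ with cosine $\rho$ and a standard Gaussian vector $g$, one has~\cite{CS}
\[
2\,\E[\sigma(\ip gu)\sigma(\ip g{u'})]=\|u\|\|u'\|\kappa(\rho),\qquad
\kappa(\rho):=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.
\]
The function $\kappa$ is increasing and $1$-Lipschitz, with $\kappa(0)=1/\pi$ and $\kappa(1)=1$. Let $\ell\ge2$, and normalise $h_{\ell-1}$ and $h'_{\ell-1}$ to unit length, which does not affect $\rho_\ell$. With $u:=\chi\odot h_{\ell-1}$ and $u':=\chi'\odot h'_{\ell-1}$, the conditional mean of $\ip{h_\ell}{h'_\ell}$ is
\begin{equation}\label{eq:mean}
q^{-1}\,\E\bigl[\|u\|\|u'\|\kappa(\cos(u,u'))\bigr].
\end{equation}
For original dropout this equals $q\kappa(\rho_{\ell-1})$. For dropconnect, $\|u\|^2$, $\|u'\|^2$ and $\ip u{u'}$ have means $q$, $q$ and $q^2\rho_{\ell-1}$, and by (ii) their variances are $O(1/W)$. The integrand in~\eqref{eq:mean} is a bounded function of these three numbers, and it is Lipschitz where the first two exceed $q/2$. Hence~\eqref{eq:mean} equals $\kappa(q\rho_{\ell-1})+O(W^{-1/2})$.

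In both cases, $\rho_\ell$ is within $O(\zeta)$ of the image of $\rho_{\ell-1}$ under a fixed $q$-Lipschitz map from $[0,1]$ to $(0,1]$. Let $\rho_*$ be its fixed point. Then $|\rho_L-\rho_*|\le q^{L-1}+O(\zeta)=O(\zeta)$, which is (iii).

For original dropout, (iv) follows from (i) and the bound $\rho_k\le q+O(L\gamma^3)$ for $k\ge1$. This bound holds for $k=1$ as well, because $\E\ip{h_1}{h'_1}\le q+O(L\gamma^3)$ by the Cauchy--Schwarz inequality. For dropconnect, Hoeffding's inequality and (ii) show that the three numbers above are within any fixed small constant of their means for all $W$ rows, except with probability $6We^{-cW}$. This gives (iv). A union bound over the layers completes the proof.
\end{proof}

In the next two lemmas both passes are run at $\Az$. For $1\le k<\ell\le L$ put
\[
J_{\ell k}:=B_\ell D_{\ell-1}B_{\ell-1}\cdots D_{k+1}B_{k+1}.
\]
A vector is \emph{sparse} if it has at most $n:=\lfloor W/L^3\rfloor$ nonzero entries. Neuron $j$ of layer $\ell$ is \emph{marginal} if $0<|z_{\ell j}|\le\gamma^2\nu\|M_{\ell j}\odot h_{\ell-1}\|$.

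\begin{lemma}\label{lem:jac}
Typically, every layer has at most $2\gamma^2W$ marginal neurons, and for all $k<\ell$,
\begin{equation}\label{eq:sparse}
|\ip{u}{J_{\ell k}y}|\le\frac{\|u\|\|y\|}{4L}\ \text{ for all sparse }u,y,\qquad\text{and}\qquad\|J_{\ell k}\|_{\mathrm{op}}\le L^2 .
\end{equation}
\end{lemma}

\begin{proof}
Given the earlier layers, the neurons of a layer are marginal independently, each with probability at most $\gamma^2$. Hoeffding's inequality gives the first claim.

Fix $k<\ell$ and unit vectors $u,y$. Put $y_k:=y$ and $y_i:=D_iB_iy_{i-1}$. Negating row $j$ of $A_i$ preserves $(B_iy_{i-1})_j^2$, and at most one of the two signs makes $z_{ij}$ positive. So, given the layers below $i$, the mean of $\|y_i\|^2$ is at most $\frac12W\nu^2q\|y_{i-1}\|^2=\|y_{i-1}\|^2$. By Bernstein's inequality, $\|y_i\|^2\le(1+1/L)\|y_{i-1}\|^2$ except with probability $2e^{-cW/L^2}$. If this holds for all $k<i<\ell$, then $\|y_{\ell-1}\|\le2$. Given $M_\ell$ and the earlier layers, $\ip{u}{B_\ell y_{\ell-1}}$ is then a centred Gaussian of variance at most $4\nu^2$. Therefore
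\[
\mathbb P\bigl(|\ip{u}{J_{\ell k}y}|>1/(8L)\bigr)\le2Le^{-cW/L^2}.
\]
Take a $1/4$-net for every support of size $n$. The number of pairs of net points is at most $\binom Wn^281^n\le\exp(CWL^{-3}\log L)$, so a union bound proves the first part of~\eqref{eq:sparse}. For the second, split the coordinates into at most $4L^3$ blocks of size at most $n$. Every block of $J_{\ell k}$ has operator norm at most $1/(4L)$, so $\|J_{\ell k}\|_{\mathrm{op}}\le4L^3/(4L)$.
\end{proof}

\begin{lemma}\label{lem:backward}
Let $b_1,\dots,b_L$ be the vectors in~\eqref{eq:backprop} for the first pass, with $a=\Phi'(\Az)$. Typically, $\|b_k\|_4\le CL^2W^{-1/4}$ for all $k$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:forward} with $v=0$. Part (ii) of that lemma gives the case $k=L$. For $k<L$ we have $b_k=J_{Lk}^\top D_Lb_L$, so $\|b_k\|\le2L^2$ for all $k$ by~\eqref{eq:sparse}.

Let $k<L$ and $\ell:=k+1$. Condition on both filters, on all matrices other than $A_\ell$, and on $z_\ell$ and $z'_\ell$. This determines both forward passes and the vector $u:=D_\ell b_\ell$. Let $\Pi_j$ be the orthogonal projection onto the span of $M_{\ell j}\odot h_k$ and $M'_{\ell j}\odot h'_k$. Conditionally, the rows $A_{\ell j}$ are independent Gaussian vectors with means $\Pi_jA_{\ell j}$ and covariances $\nu^2(I-\Pi_j)$. Hence
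\[
b_k=\sum_ju_j\,M_{\ell j}\odot A_{\ell j}
\]
is conditionally Gaussian, with covariance at most $\nu^2\|u\|^2I$. The $\ell^4$ norm of its centred part has mean at most $(3W)^{1/4}\nu\|u\|$. By Gaussian concentration, it is at most $C\|u\|W^{-1/4}$ except with probability $2e^{-c\sqrt W}$.

It remains to bound the conditional mean. The inner products of $A_{\ell j}$ with the two spanning vectors are $z_{\ell j}$ and $z'_{\ell j}$. By Lemma~\ref{lem:forward}(iv), the Gram matrix of the nonzero spanning vectors has a bounded inverse. So, entrywise,
\[
|\Pi_jA_{\ell j}|\le C(|z_{\ell j}|+|z'_{\ell j}|)(h_k+h'_k).
\]
By the Cauchy--Schwarz inequality, the conditional mean of $b_k$ is entrywise at most $C\|u\|(\|z_\ell\|+\|z'_\ell\|)(h_k+h'_k)$ in absolute value. Its $\ell^4$ norm is at most $C\|u\|W^{-1/4}$ by Lemma~\ref{lem:forward}(ii). Finally, $\|u\|\le2L^2$.
\end{proof}

The next lemma is deterministic. It describes how the output layer fits the shift.

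\begin{lemma}\label{lem:scalar}
Under Assumptions~\ref{ass:init} and~\ref{ass:scale}, with the hidden layers trained or frozen, put
\[
o_t:=-\alpha Q\sum_{s<t}r_s,\qquad E_t:=F_t(w_t)-o_t,\qquad\Lambda_t:=\alpha\sum_{s<t}|r_s| .
\]
Then
\begin{equation}\label{eq:E}
|E_t|\le\Lambda_t\max_{s<t}\bigl|\ip{\Phi_s(A^{(s)})}{\Phi_t(A^{(t)})}-Q\bigr| .
\end{equation}
If $|E_s|\le\gamma^5$ for all $s<t$, then
\begin{equation}\label{eq:Lambda}
|o_t-\gamma^2|\le\gamma^2(1-\alpha Q)^t+2\gamma^5,\qquad\Lambda_t\le\gamma^2/Q+4\alpha t\gamma^5 .
\end{equation}
\end{lemma}

\begin{proof}
The identity $a_t=-\alpha\sum_{s<t}r_s\Phi_s(A^{(s)})$ gives~\eqref{eq:E}. Since $r_s=(o_s-\gamma^2)+E_s-\gamma^5Y_s$, we have
\[
o_{s+1}-\gamma^2=(1-\alpha Q)(o_s-\gamma^2)-\alpha Q(E_s-\gamma^5Y_s),\qquad o_0=0.
\]
Induction gives the first bound in~\eqref{eq:Lambda} at all times up to $t$. Hence $|r_s|\le\gamma^2(1-\alpha Q)^s+4\gamma^5$ for $s<t$, and summing gives the second.
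\end{proof}

\begin{lemma}\label{lem:narrow}
Under Assumption~\ref{ass:init} alone, a pass with a fixed unit input has the following properties.
\begin{enumerate}
\item[(i)] At $\Az$, $\E\|h_L\|\le e^{-c_0L/W}$ for some $c_0>0$ depending only on $p$.
\item[(ii)] Let $\varrho>0$. Except with probability $CL^3W^{3/2}\varrho$, no perturbation of $\Az$ of norm at most $\varrho$ changes any $z_{\ell j}$ by more than $|z_{\ell j}|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $h_{\ell-1}\ne0$, the ratio $Z:=\|h_\ell\|^2/\|h_{\ell-1}\|^2$ is an average of $W$ i.i.d.\ nonnegative terms with mean $1$ and bounded third moment. Each term vanishes with probability at least $1/2$, so its variance is at least $1$. With $t=Z-1$, the inequality $\sqrt{1+t}\le1+t/2-t^2/8+t^3/16$ gives
\[
\E\sqrt Z\le1-1/(8W)+C/W^2 .
\]
Also, $\E\sqrt Z\le\mathbb P(Z>0)^{1/2}\le(1-2^{-W})^{1/2}$. Using the first bound for large $W$ and the second otherwise, we get $\E\sqrt Z\le e^{-c_0/W}$. Now multiply over the layers.

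(ii) Let $\hat A$ have the law of $\Az$, and let the $\hat D_\ell$ be diagonal with fair $\{0,1\}$ entries. Take all of these independent of each other and of the filter. Consider the \emph{linear} network
\[
\hat h_0:=x,\qquad\hat z_\ell:=(M_\ell\odot\hat A_\ell)\hat h_{\ell-1},\qquad\hat h_\ell:=\hat D_\ell\hat z_\ell .
\]
Let $\Sigma_0:=I$, and let $\Sigma_\ell$ be diagonal with entries $\operatorname{sgn}(\hat z_{\ell j})(2(\hat D_\ell)_{jj}-1)$, where $\operatorname{sgn}0:=1$. Given $\hat A$, the filter and $\hat D_1,\dots,\hat D_{\ell-1}$, these signs are uniform. So the matrices $\Sigma_\ell\hat A_\ell\Sigma_{\ell-1}$ have the law of $\Az$ and are independent of the filter. By induction, the ReLU network with these weights has $z_\ell=\Sigma_\ell\hat z_\ell$ and $h_\ell=\Sigma_\ell\hat h_\ell$. The same identities hold after any perturbation of $\hat A$ that preserves the signs and zeros of all $\hat z_{\ell j}$. It therefore suffices to prove (ii) for the linear network.

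For $k\le\ell$ we have $\hat z_{\ell j}=\ip{\Gamma^k_{\ell j}}{\hat A_k}$, where
\[
\Gamma^k_{\ell j}:=M_k\odot\bigl((\nabla_{\hat z_k}\hat z_{\ell j})\,\hat h_{k-1}^\top\bigr)
\]
is independent of $\hat A_k$. Thus $|\hat z_{\ell j}|<4L\varrho\|\Gamma^k_{\ell j}\|$ has probability at most $4L\varrho/\nu$. Except with probability $CL^3W^{3/2}\varrho$, this occurs for no triple $(k,\ell,j)$.

On that event, take a perturbation $\Delta$ with $\|\Delta\|\le\varrho$, and suppose that the claim holds below layer $\ell$. The perturbed activations are then entrywise at most $2|\hat h_{k-1}|$ in absolute value, for all $k\le\ell$. Perturb the matrices one by one, starting with the first. The $k$th step changes $\hat z_{\ell j}$ by $\ip{\tilde\Gamma}{\Delta_k}$, where $\tilde\Gamma$ is $\Gamma^k_{\ell j}$ with the perturbed activation in place of $\hat h_{k-1}$. Since $\|\tilde\Gamma\|\le2\|\Gamma^k_{\ell j}\|$, the total change is at most $2\varrho\sum_k\|\Gamma^k_{\ell j}\|\le|\hat z_{\ell j}|/2$.
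\end{proof}

\section{Remaining proofs}\label{app:b}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
By Lemma~\ref{lem:forward}(i) and (iii),
\[
\ip{h_L}{h'_L}=\rho_*\bigl(1+\gamma^3\psi_v(x)\bigr)+O(L\zeta).
\]
For original dropout this is the claim, with $Q:=\rho_*$. For dropconnect, Lemma~\ref{lem:forward}(ii) gives $\sum_j(h_{Lj}h'_{Lj})^2\le C/W$. By Hoeffding's inequality, $\ip{m\odot h_L}{m'\odot h'_L}$ is within $\zeta$ of $q^2\ip{h_L}{h'_L}$, except with probability $2e^{-c/\gamma}$. Take $Q:=q^2\rho_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Work on the events of Lemmas~\ref{lem:forward}--\ref{lem:backward}, with $v=0$. Almost surely, $z_{\ell j}=0$ only if $M_{\ell j}\odot h_{\ell-1}=0$, and we assume this too. Plain symbols refer to $\Az$, and symbols with a tilde to $A$. Put $\varrho:=\|\Delta\|$ and $\delta_\ell:=\tilde z_\ell-z_\ell$. Let $S_\ell$ be the set of neurons at which $\tilde D_\ell$ and $D_\ell$ differ.

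\emph{Forward pass.} We can write $\tilde h_\ell-h_\ell=D_\ell\delta_\ell+e_\ell$, where $e_\ell$ is supported on $S_\ell$ and $|e_\ell|\le|\delta_\ell|$ entrywise. With $u_\ell:=(M_\ell\odot\Delta_\ell)\tilde h_{\ell-1}$, unrolling $\delta_\ell=u_\ell+B_\ell(\tilde h_{\ell-1}-h_{\ell-1})$ gives
\begin{equation}\label{eq:fwd}
\delta_\ell=u_\ell+\sum_{k<\ell}J_{\ell k}(D_ku_k+e_k).
\end{equation}
We show by induction that
\begin{equation}\label{eq:ind}
\|\tilde h_\ell\|\le2,\qquad|S_\ell|\le n,\qquad\|e_\ell\|\le3L^3\varrho .
\end{equation}
Suppose that this holds below layer $\ell$. Then $\|u_k\|\le2\varrho$ for $k\le\ell$, and~\eqref{eq:sparse} and~\eqref{eq:fwd} yield
\[
\|\tilde h_\ell-h_\ell\|\le\|\delta_\ell\|\le2L^3\varrho+3L^6\varrho\le5L^6\varrho .
\]
In particular $\|\tilde h_\ell\|\le2$.

Next let $j\in S_\ell$ be a neuron that is not marginal, and note that $|\delta_{\ell j}|\ge|z_{\ell j}|$. If $\ell\ge2$, its filter row is nonzero, so $|\delta_{\ell j}|\ge c\gamma^2\nu$ by Lemma~\ref{lem:forward}(iv). If $\ell=1$, then $M_{1j}\odot x\ne0$, and row $j$ of $\Delta_1$ must have norm at least $\gamma^2\nu$. In either case there are at most $CL^{12}\varrho^2\gamma^{-4}W$ such neurons. Adding the marginal ones and using $\varrho\le L^3\gamma^3$, we find
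\begin{equation}\label{eq:S}
|S_\ell|\le CL^{18}\gamma^2W\le n .
\end{equation}
Now restrict~\eqref{eq:fwd} to $S_\ell$ and apply the sparse bound in~\eqref{eq:sparse} to the terms $e_k$. This gives $\|e_\ell\|\le2L^3\varrho+\frac14\cdot3L^3\varrho\le3L^3\varrho$. We have proved~\eqref{eq:ind}, and with it (i).

\emph{Backward pass.} Fix $a$. Put $\bar e_k:=(\tilde D_k-D_k)\tilde b_k$ and $\bar u_k:=(M_{k+1}\odot\Delta_{k+1})^\top\tilde D_{k+1}\tilde b_{k+1}$, with $\bar u_L:=0$. Unrolling~\eqref{eq:backprop} gives
\begin{equation}\label{eq:bwd}
\tilde b_k-b_k=\bar u_k+\sum_{\ell>k}J_{\ell k}^\top(D_\ell\bar u_\ell+\bar e_\ell).
\end{equation}
Let $N:=\max_k\|\tilde b_k\|$ and $H:=\max_k\|\bar e_k\|$, and let $\eta$ be the largest norm of $b_k$ restricted to $S_k$. We have $\|\bar u_k\|\le\varrho N$, and $\|\bar e_k\|$ is the norm of $\tilde b_k$ restricted to $S_k$. Restricting~\eqref{eq:bwd} to $S_k$ therefore shows that $H\le\eta+L^3\varrho N+H/4$. Hence
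\begin{equation}\label{eq:bdiff}
H\le2\eta+2L^3\varrho N,\qquad\max_k\|\tilde b_k-b_k\|\le L^3(\varrho N+H)\le2L^3\eta+3L^6\varrho N .
\end{equation}
Since $\eta\le\max_k\|b_k\|\le L^2\|a\|$ and $3L^6\varrho\le1/2$, it follows that $N\le6L^5\|a\|$. By~\eqref{eq:backprop}, this proves (ii).

For (iii), take $a=\Phi'(\Az)$. H\"older's inequality, \eqref{eq:S} and Lemma~\ref{lem:backward} give
\[
\eta\le\max_k|S_k|^{1/4}\|b_k\|_4\lesssim\gamma^{1/2}.
\]
By~\eqref{eq:bdiff}, the vector $\tilde D_k\tilde b_k-D_kb_k=D_k(\tilde b_k-b_k)+\bar e_k$ then has norm $\lesssim\gamma^{1/2}$. Together with $\|\tilde h_{k-1}-h_{k-1}\|\lesssim\gamma^3$ and~\eqref{eq:backprop}, this is the first bound in (iii). Finally, \eqref{eq:fwd} gives
\[
G(A)-G(\Az)=\ip{b_L}{D_L\delta_L+e_L}=\sum_{k\le L}\ip{b_k}{D_ku_k+e_k}.
\]
The terms $\ip{b_k}{e_k}$ contribute $\lesssim\eta\varrho$. Replacing $\tilde h_{k-1}$ by $h_{k-1}$ in each $u_k$ costs $\lesssim\varrho^2$, and turns the remaining sum into $\ip{\nabla G(\Az)}{\Delta}$. This is the second bound.
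\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\psi_v\in\mathcal H_L$. Since $0\in\mathcal H_L$, we may assume that $\E[(\psi_v(X)-Y)^2]\le1$. Condition on the inputs. To every ordered pair of distinct times $s,t<T$, apply Proposition~\ref{prop:length}, both for $v$ and for $0$, and Proposition~\ref{prop:stable}. Here $s$ is the primed pass, and we write $G_{st}(A):=\ip{\Phi_s(\Az)}{\Phi_t(A)}$. All of these conclusions hold on an event $\mathcal E$ whose complement has probability at most $CT^2L\gamma^{10}=CL^9\gamma^2\le C/L$. Steps 1--3 are deterministic on $\mathcal E$.

\emph{Step 1: fitting the shift.} Let $T_0:=L^2$. We claim that $\|A^{(t)}-\Az\|\le R$ and $|E_t|\le\gamma^5$ for all $t\le T_0$. Suppose that this holds before time $t$. Then $\Lambda_t\le C\gamma^2$ by~\eqref{eq:Lambda}. By Proposition~\ref{prop:stable}(i) and (ii), for all $s\le t$,
\[
\|a_s\|\le2\Lambda_t,\qquad\|A^{(s)}-\Az\|\lesssim\Lambda_t^2\lesssim\gamma^4 .
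\]
By Propositions~\ref{prop:length} and~\ref{prop:stable}(i), the maximum in~\eqref{eq:E} is $\lesssim\gamma^4$. So $|E_t|\lesssim\gamma^6$, and the induction closes.

\emph{Step 2: a reference point.} By~\eqref{eq:Lambda}, $|o_{T_0}-\gamma^2|\le\gamma^2e^{-QL}+2\gamma^5\le3\gamma^5$. Define
\[
\lambda_s:=-\frac{\gamma^2\alpha r_s}{o_{T_0}},\qquad a^\star:=\sum_{s<T_0}\lambda_s\Phi_s(\Az),\qquad w^\star:=(A^\star,a^\star).
\]
Then $Q\sum_s\lambda_s=\gamma^2$ and $\sum_s|\lambda_s|\le C\gamma^2$. Comparing with $a_{T_0}=-\alpha\sum_{s<T_0}r_s\Phi_s(A^{(s)})$ shows that $\|a_{T_0}-a^\star\|\lesssim\gamma^5$. With~\eqref{eq:star} and Step 1, we get
\begin{equation}\label{eq:start}
\|w_{T_0}-w^\star\|\le CL\gamma^3 .
\end{equation}
For $T_0\le t<T$, Proposition~\ref{prop:length} applied to $F_t(w^\star)=\sum_s\lambda_sG_{st}(A^\star)$ gives
\begin{equation}\label{eq:ref}
|F_t(w^\star)-\gamma^2-\gamma^5\psi_v(X_t)|\lesssim\gamma^{13/2}.
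\end{equation}

\emph{Step 3: fitting the labels.} Let $T_0\le t<T$, and let $w=(A,a)$ satisfy $\|w-w^\star\|\le R/2$. Both $A$ and $A^\star$ then lie within $R$ of $\Az$. Since $F_t$ is linear in $a$,
\begin{align*}
&F_t(w)-F_t(w^\star)-\ip{\nabla F_t(w)}{w-w^\star}\\
&\quad=\sum_{s<T_0}\lambda_s\bigl[G_{st}(A)-G_{st}(A^\star)-\ip{\nabla G_{st}(A)}{A-A^\star}\bigr]
-\bigl\langle\nabla_A\ip{a-a^\star}{\Phi_t(A)},\,A-A^\star\bigr\rangle .
\end{align*}
Each bracket is $\lesssim\gamma^{1/2}R$ in absolute value, by Proposition~\ref{prop:stable}(iii). The last term is $\lesssim R^2$, by part (ii). So the whole expression is $\lesssim\gamma^{11/2}$ in absolute value. Moreover $\|a\|\lesssim\gamma^2$, so parts (i) and (ii) give $\|\nabla F_t(w)\|^2\le5$.

Combine this with~\eqref{eq:ref}. Whenever $\|w_t-w^\star\|\le R/2$, we have
\[
\ip{\nabla F_t(w_t)}{w_t-w^\star}=r_t-r_t^\star,\qquad r_t^\star=\gamma^5\bigl(\psi_v(X_t)-Y_t+O(L^{-4})\bigr).
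\]
Expanding the square and using $2r_tr_t^\star\le r_t^2+(r_t^\star)^2$, we obtain
\begin{equation}\label{eq:regret}
\|w_{t+1}-w^\star\|^2\le\|w_t-w^\star\|^2-\alpha(1-5\alpha)r_t^2+\alpha(r_t^\star)^2 .
\end{equation}
Now $|r_t^\star|\le2L\gamma^5$ and $\alpha T\gamma^{10}=L^3\gamma^6$. Starting from~\eqref{eq:start}, induction shows that
\[
\|w_t-w^\star\|^2\le CL^2\gamma^6+4L^5\gamma^6\le R^2/4\qquad\text{for }T_0\le t\le T .
\]
So~\eqref{eq:regret} holds throughout. Summing it and dividing by $\alpha T\gamma^{10}$ gives
\begin{equation}\label{eq:sum}
\frac{1-5/L}{T}\sum_{t=T_0}^{T-1}\Bigl(\frac{r_t}{\gamma^5}\Bigr)^2\le\frac1T\sum_{t<T}(\psi_v(X_t)-Y_t)^2+\frac CL .
\end{equation}

\emph{Step 4: the risk.} Let $\hat Y_t:=\operatorname{clip}((F_t(w_t)-\gamma^2)/\gamma^5)$. Because $|Y_t|\le1$, we have $(\hat Y_t-Y_t)^2\le\min\{4,(r_t/\gamma^5)^2\}$. Because $(X_t,Y_t,f_t)$ is independent of $w_t$, we have $\E[(\hat Y_t-Y_t)^2]=\E\,\Risk(w_t)$. Use the bound $4$ for $t<T_0$ and outside $\mathcal E$, and use~\eqref{eq:sum} otherwise. This yields
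\[
\frac1T\sum_{t<T}\E\,\Risk(w_t)\le\E[(\psi_v(X)-Y)^2]+\frac CL ,
\]
where $C$ does not depend on $v$. Take the infimum over $v$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
The filter is independent of $(X,Y)$, so $\Risk$ is never below the Bayes risk. The classes $\mathcal H_L$ increase to a linear space. By Theorem~\ref{thm:main}, it suffices to show that this space is dense in $L^2$ of the law of $X$.

Suppose that $\varphi$ is orthogonal to it. Taking $v(g)=(0,\dots,0,u(g))$ for all bounded $u$ shows that
\[
\E\bigl[\varphi(X)\,\sigma(\ip g{\chi\odot X})\bigm|\chi_d=1\bigr]=0
\]
for almost every $g\in\RR^d$, and by continuity for every $g$. Let a bar denote the first $d-1$ coordinates. The ReLU term equals $\sigma(\ip{\bar g}{\bar\chi\odot\bar X}+g_d/\sqrt2)$. The functions $\xi\mapsto\sigma(\ip{\bar g}{\xi}+b)$ span a dense subspace of the continuous functions on any compact set~\cite{Leshno}. Hence $\E[\varphi(X)P(\bar\chi\odot\bar X)\mid\chi_d=1]=0$ for every monomial $P$. The left-hand side is $\E[P(\bar\chi)\mid\chi_d=1]\,\E[\varphi(X)P(\bar X)]$, and its first factor is positive. So $\varphi$ is orthogonal to all polynomials in $\bar X$. As $\bar X$ is bounded and determines $X$, we conclude that $\varphi=0$.
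\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frozen}]
Work on $\mathcal E$, with $v=0$ and $A^{(t)}=\Az$. Let $t<T$, and suppose that $|E_s|\le\gamma^5$ for all $s<t$. Then $\Lambda_t\lesssim\gamma$ by~\eqref{eq:Lambda}. By~\eqref{eq:E} and Proposition~\ref{prop:length}, $|E_t|\lesssim\gamma^{11/2}$. By induction, this holds for all $t<T$.

On $\mathcal E$, the prediction $\hat Y_t$ is therefore within $C/L$ of $\operatorname{clip}((o_t-\gamma^2)/\gamma^5)$. The latter is determined before time $t$, so it is independent of $Y_t$ and has mean squared error at least $\operatorname{Var}(Y)$. Both predictions are bounded and $\mathbb P(\mathcal E^c)\le C/L$, so the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
Put $\omega:=e^{-c_0L/(10W)}$ and $\varrho:=\omega^3$. Choose $c\le c_0/20$ so small that $W\le cL/\log L$ implies $W\le L$ and $1/\omega\ge CL^5$, for a sufficiently large $C$.

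For each $t$, Markov's inequality and Lemma~\ref{lem:narrow}(i) show that the $t$th pass has $\|h_L\|\le\omega^8$ at $\Az$, except with probability $\omega^2$. The conclusion of Lemma~\ref{lem:narrow}(ii) also fails with probability at most $\omega^2$. So both hold for all $t\le\omega^{-1/2}$, except with probability $4\omega^{3/2}\le\omega^{1/2}$.

On this event, the activation pattern of each pass is constant on the ball $\|A-\Az\|\le\varrho$, and $\|\Phi_t(A)\|\le2\omega^8$ there. In particular, $\Phi_t$ is affine in each matrix $A_\ell$ on this ball. An affine function bounded by $M$ on a ball of radius $\varrho/2$ has gradient of norm at most $2M/\varrho$. So, if $\|w-w_0\|\le\varrho/2$, then
\[
|F_t(w)|\le\omega^{11},\qquad\|\nabla F_t(w)\|\le2\omega^8+4L\omega^5\|a\|\le\omega^7 .
\]
As long as $w_t$ is in this region, $|r_t|\le2$ and the step has length at most $2\omega^7$. The steps up to time $\omega^{-1/2}$ have total length at most $4\omega^{13/2}\le\varrho/2$, so by induction $w_t$ never leaves the region before then. Since $\omega^{1/2}\le e^{-cL/W}$, the theorem follows.
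\end{proof}

\end{document}
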